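# A Short Proof of the Normal Limit of the Symmetry Test Smoothed by the Generalized Gamma Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hirukawa and Sakudo showed that the split-sample symmetry statistic smoothed by a generalized gamma kernel is asymptotically normal under the null and that its variance can be estimated consistently. This paper gives a short, self-contained proof. The hypotheses are theirs: independent random samples, smooth densities, a smoothing parameter with $b+(nb)^{-1}\to0$, and cross-moment conditions on the kernel, part of which we drop. Exchanging observations between the two sub-samples shows that the characteristic function is the mean of a product of cosines, up to an error bounded by a geometric series. One kernel bound, obtained from log-concavity, controls the remainders. No central limit theorem, trimming argument or bias expansion is invoked. The proof extends to sub-samples whose size ratio has a finite positive limit.

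**Keywords:** asymmetric kernel; degenerate $U$-statistic; generalized gamma kernels; log-concavity; random signs; symmetry test

**MSC:** 62G10; 62G20; 60F05

**JEL:** C12; C14

## 1. Introduction

Many econometric procedures, adaptive estimation among them (Bickel [1]), rely on a symmetric error distribution. This hypothesis can be tested by comparing kernel density estimates (Ahmad and Li [2]). The split-sample symmetry test ("SSST") of Fernandes, Mendes and Scaillet [3] compares the positive observations with the absolute values of the negative ones, using the gamma kernel of Chen [4]. Hirukawa and Sakudo [5] ("HS" below) extend the test to the generalized gamma ("GG") kernels of [6]. Their main result, Theorem 1, gives the normal limit of the statistic under the null and a consistent variance estimator.

Limits of this kind are usually derived from a general theorem on degenerate $U$-statistics. One route is a martingale central limit theorem (Hall [7]; Koroljuk and Borovskich [8]), which HS take, following Fernandes and Monteiro [9]. Another is the fourth-moment theorem of de Jong [10], recently used for Wishart kernels by Ouimet [11]. For the GG kernels we know of no proof other than that of HS. Besides the martingale theorem, it uses the bias and variance expansions of [6], a trimming argument from [4] and calculations from [3]. It derives fourteen moment approximations, assumes six more, and verifies a condition on moments of fractional order.

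Our purpose is to prove the same theorem directly, from two observations.

The first is that every GG kernel is log-concave. The kernel at design point $x$ and data point $u$ is therefore at most a constant times $1/(b+|u-x|)$, where $b$ is the smoothing parameter. This bound is symmetric in $x$ and $u$, although the kernel is not, and it holds up to the boundary. With it, only one moment has to be evaluated and only one has to be assumed.

The second is that exchanging the $i$th observations of the two sub-samples reverses the sign of every term involving $i$. Averaging the characteristic function over these exchanges gives a product of cosines plus a remainder. The product tends to the Gaussian characteristic function, and the first observation makes the remainder small.

The tools have precedents. The log-concavity inequalities, whose standard proof we include, appear in Fradelizi [12] and Bobkov and Madiman [13]. The identification of exchanges with random signs is familiar from the wild bootstrap (e.g., Schrab *et al.* [14]). The average over signs is van der Waerden's [15] expansion of the Ising model, here with imaginary couplings. Aizenman, Lebowitz and Ruelle [16] analyze that expansion through cycles when the couplings are random. Cycle counts are also known to govern the normality of quadratic forms in random signs (see Bhattacharya *et al.* [17]). Our contribution is to combine these ideas into a short and complete proof for the SSST.

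Section 2 describes the kernels and states the bound. Section 3 states the limit theorems, and Section 4 concludes. The whole proof of the main theorem is in Appendices A.1 and A.2. Appendices A.3 and A.4 prove two supplements.

Throughout, $c$ is a positive constant that may change from line to line but does not depend on the sample sizes, $b$, $x$ or $u$. Integrals without limits run over $(0,\infty)$, and $a\sim a'$ means $a/a'\to1$. As in HS, a design point $x$, which may move with $b$, is called *interior* if $x/b\to\infty$ and *boundary* if $x/b\to\kappa\in(0,\infty)$ as $b\to0$.

## 2. The GG Kernels: Definition and a Uniform Bound

We recall the parts of the definition in [5,6] that are needed, with their original numbering. Condition 4, the smoothness of the junctions at $x=C_1b$, and Condition 5 for powers other than two play no role and are left out.

**Definition 1.** Let $(\alpha,\beta,\gamma)$ be positive continuous functions of $(x,b)$, and put $\theta=\beta\,\Gamma(\alpha/\gamma)/\Gamma\{(\alpha+1)/\gamma\}$. A GG kernel is a family of densities
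$$
K_x(u)=\frac{\gamma u^{\alpha-1}\exp\{-(u/\theta)^\gamma\}}{\theta^\alpha\,\Gamma(\alpha/\gamma)},\qquad u>0,
$$
for which the following hold with some constants $C_1,\dots,C_4,V>0$ and $C_5$.

**Condition 1.** $\beta=x$ for $x\ge C_1b$, and $C_2b\le\beta\le C_3b$ for $x<C_1b$.

**Condition 2.** $\alpha,\gamma\ge1$ for all $x$, and $\alpha\le C_4$ for $x<C_1b$.

**Condition 3.** For $x\ge C_1b$,
$$
M_b(x):=\frac{\Gamma(\alpha/\gamma)\,\Gamma\{(\alpha+2)/\gamma\}}{\Gamma^2\{(\alpha+1)/\gamma\}}=1+\frac{C_5b}{x}+o(b).
$$

**Condition 5.** The quantity
$$
A_b(x):=\frac{\gamma\,\Gamma\{(\alpha+1)/\gamma\}\,\Gamma\{(2\alpha-1)/\gamma\}}{\beta\,2^{(2\alpha-1)/\gamma}\,\Gamma^3(\alpha/\gamma)}\tag{1}
$$
satisfies $A_b(x)\sim V(xb)^{-1/2}$ for interior $x$, and $A_b(x)=O(1/b)$ for boundary $x$.

HS write $A_{b,2}(x)$ and $V_I(2)$ for $A_b(x)$ and $V$. The substitution $t=(u/\theta)^\gamma$ gives
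$$
\int uK_x(u)\,du=\beta,\qquad \int u^2K_x(u)\,du=\beta^2M_b(x),\qquad \int K_x^2(u)\,du=A_b(x).\tag{2}
$$
The leading examples are the modified gamma ("MG") kernel, with $\gamma=1$, and the Nakagami-$m$ ("NM") kernel, with $\gamma=2$. Both have $(\alpha,\beta)=(x/b,x)$ for $x\ge2b$, and $V=\sqrt{\gamma/(4\pi)}$; see [5,6].

**Lemma 1.** *For a GG kernel, all sufficiently small $b$ and all $x,u>0$,*
$$
K_x(u)\le c\,\min\left\{\frac1{\sqrt{b(x+b)}},\ \frac1{b+|u-x|}\right\}.
$$

## 3. Limit Theory for the SSST Smoothed by the GG Kernels

### 3.1. Sub-Samples of Equal Size

Let $X_1,\dots,X_{n_1}$ be the nonnegative observations, with density $f$. Let $Y_1,\dots,Y_{n_2}$ be the absolute values of the negative ones, with density $g$. The SSST tests $H_0:f=g$. When $n_1=n_2=n$, it is based on
$$
I_n=\frac1{n^2}\sum_{i\ne j}\left\{K_{X_j}(X_i)+K_{Y_j}(Y_i)-K_{Y_j}(X_i)-K_{X_j}(Y_i)\right\}.
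$$
The density estimates are $\hat f(x)=n_1^{-1}\sum_iK_x(X_i)$ and $\hat g(x)=n_2^{-1}\sum_iK_x(Y_i)$. For $p,q\in\{f,g\}$, put
$$
\tau_{pq}=\int x^{-1/2}p(x)q(x)\,dx,\qquad
\hat\tau_{fq}=\frac1{n_1}\sum_{i=1}^{n_1}X_i^{-1/2}\hat q(X_i),\qquad
\hat\tau_{gq}=\frac1{n_2}\sum_{i=1}^{n_2}Y_i^{-1/2}\hat q(Y_i).
$$

**Assumption 1.** The samples $\{X_i\}$ and $\{Y_i\}$ are independent of each other, and are i.i.d. with densities $f$ and $g$ on $[0,\infty)$.

**Assumption 2.** $f,g\in C^2[0,\infty)$, $E|Xf''(X)|^2<\infty$ and $E|Yg''(Y)|^2<\infty$.

**Assumption 3.** $b\to0$ and $n_1b\to\infty$ as $n_1\to\infty$.

**Assumption 4.** $b^{1/2}E\{K_{X_1}(X_2)K_{X_2}(X_1)\}\to V\tau_{ff}$.

Each assumption is contained in the one with the same number in HS. Their Assumption 2 has two further moment conditions. Their Assumption 4 consists of six relations, of which we retain only the first in part (b). The next statement therefore includes Theorem 1 of HS in full.

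**Theorem 1.** *Let $K$ be a GG kernel, let Assumptions 1–3 hold with $n_1=n_2=n$, and define*
$$
\sigma^2=2V\,E\left[X^{-1/2}\{f(X)+g(X)\}+Y^{-1/2}\{f(Y)+g(Y)\}\right]=2V(\tau_{ff}+2\tau_{fg}+\tau_{gg}).
$$

*(i) If $H_0$ and Assumption 4 hold, then $nb^{1/4}I_n\xrightarrow{d}N(0,\sigma^2)$, and $\sigma^2=8V\tau_{ff}$.*

*(ii) Whether or not $H_0$ holds, $\hat\sigma^2:=2V(\hat\tau_{ff}+\hat\tau_{fg}+\hat\tau_{gf}+\hat\tau_{gg})\xrightarrow{p}\sigma^2$.*

Assumption 2 serves only to make $f$ and $g$ bounded and continuous, and it may be replaced by that property. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs of Theorem 1.

| Task | HS | This paper |
|---|---|---|
| Kernel estimates | Expansions and trimming from [3,4,6] | One pointwise bound and dominated convergence |
| Asymptotic variance | Fourteen moments derived, six assumed | One derived, one assumed |
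| Normality | Martingale theorem from [8] and fractional moments | A product of cosines and a geometric series |

Applying Theorem 1 to a particular kernel requires checking Assumption 4. In HS this check is the longest proof in the paper. The relation that we retain follows quickly from Fatou's lemma.

**Proposition 1.** *Under Assumptions 1–3, the MG and NM kernels satisfy Assumption 4 as stated above.*

### 3.2. Sub-Samples of Unequal Sizes

For general $n_1,n_2$, the statistic is
$$
I_{n_1,n_2}=\sum_{i\ne j}\frac{K_{X_j}(X_i)}{n_1^2}+\sum_{i\ne j}\frac{K_{Y_j}(Y_i)}{n_2^2}-\sum_{i\ne j}\frac{K_{Y_j}(X_i)}{n_1n_2}-\sum_{i\ne j}\frac{K_{X_j}(Y_i)}{n_1n_2},
$$
where each index runs over its own sample. HS state the following extension and omit its proof. It requires one more step, because the observations can no longer be exchanged in pairs.

**Theorem 2.** *Let $K$ be a GG kernel, let Assumptions 1–3 hold with $n_1/n_2\to\lambda\in(0,\infty)$, and define $\sigma_\lambda^2=2V(\tau_{ff}+2\lambda\tau_{fg}+\lambda^2\tau_{gg})$.*

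*(i) If $H_0$ and Assumption 4 hold, then $n_1b^{1/4}I_{n_1,n_2}\xrightarrow{d}N(0,\sigma_\lambda^2)$, and $\sigma_\lambda^2=2(1+\lambda)^2V\tau_{ff}$.*

*(ii) Whether or not $H_0$ holds,*
$$
2V\left\{\hat\tau_{ff}+\frac{n_1}{n_2}(\hat\tau_{fg}+\hat\tau_{gf})+\frac{n_1^2}{n_2^2}\hat\tau_{gg}\right\}\xrightarrow{p}\sigma_\lambda^2.
$$

## 4. Conclusions

Under a subset of the assumptions of HS, we have obtained the null distribution of the GG-smoothed SSST by computing its characteristic function. Exchanging paired observations supplies random signs, and log-concavity supplies a kernel bound that holds on the whole half-line. The same bound yields consistency of the variance estimator under both the null and the alternative.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

Write $K=K_x$, and let $\xi$ have density $K$. Since $\alpha,\gamma\ge1$, the function $\log K$ is concave, so
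$$
\log K(u)\le\log K(v)+(u-v)K'(v)/K(v).
$$
Multiply by $K(v)$ and integrate. Integration by parts gives $\int(u-v)K'(v)\,dv=1-uK(0+)\le1$, and hence $\log K(u)\le1+E\log K(\xi)$. By Jensen's inequality and (2), $E\log K(\xi)$ is at most $\log EK(\xi)=\log A_b(x)$, and also at most $\log K(E\xi)=\log K(\beta)$. Thus
$$
K(u)\le eA_b(x)\qquad\text{and}\qquad K(u)\le eK(\beta).\tag{A1}
$$

*First bound.* For small $b$, the quantity $(xb)^{1/2}A_b(x)$ is bounded uniformly over $x\ge C_1b$. Otherwise it would diverge along a sequence with $b\to0$. On a subsequence $x/b$ would converge in $[C_1,\infty]$, contradicting Condition 5.

For $x<C_1b$, each gamma factor in (1) has the form $\Gamma(a/\gamma)=(\gamma/a)\Gamma(1+a/\gamma)$ with $1\le a\le2C_4$. It therefore lies between two fixed positive multiples of $\gamma$. The powers of $\gamma$ cancel, and $A_b(x)\le c/\beta\le c/b$.

In both ranges $A_b(x)\le c\{b(x+b)\}^{-1/2}$, and (A1) gives the first bound.

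*Second bound.* Between $u$ and $\beta$, log-concavity and (A1) give $K\ge\min\{K(u),K(\beta)\}\ge K(u)/e$. As $K$ integrates to one, $|u-\beta|K(u)\le e$. Also $|\beta-x|\le cb$ by Condition 1, and $bK(u)\le c$ by the first bound. Hence $(b+|u-x|)K(u)\le c$. □

### Appendix A.2. Proof of Theorem 1

We use three lemmata. Define
$$
\Delta_q(x)=\int K_x(u)\,|q(u)-q(x)|\,du,\qquad s(x,y)=b^{1/4}\{K_x(y)+K_y(x)\}.
$$

**Lemma A1.** *Under Assumptions 1–3, $f$ and $g$ are bounded, and*

*(a) $\int x^{-1/2}\Delta_q(x)p(x)\,dx\to0$ for $p,q\in\{f,g\}$;*

*(b) $b^{1/2}EK_{X_1}^2(X_2)\to V\tau_{ff}$.*

**Lemma A2.** *Under Assumptions 1–4,*
$$
\rho:=\sup_{x>0}E\,s(x,X_1)\to0,\qquad E\,s^4(X_1,X_2)=O(1/b),\qquad E\,s^2(X_1,X_2)\to4V\tau_{ff}.
$$

**Lemma A3.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the $Z_i$. Let $h=h_n$ be a symmetric function, write $h_{ij}=h(Z_i,Z_j)$, and suppose that*
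$$
r:=\sup_zE|h(z,Z_1)|\to0,\qquad Eh_{12}^4=o(n),\qquad Eh_{12}^2\to2v<\infty.
$$
*If the non-random weights $w_i=w_{n,i}$ are uniformly bounded and $\sum_iw_i^2=n$, then*
$$
Q:=\frac1n\sum_{i<j}\varepsilon_i\varepsilon_jw_iw_jh_{ij}\xrightarrow{d}N(0,v).
$$

Theorem 1 needs only $w_i=1$. The conclusion of Lemma A3 could also be derived from [10], but the direct proof below makes that unnecessary.

#### Appendix A.2.1. Proof of Lemma A1

Let $B=\int_1^\infty f|f''|\le E|Xf''(X)|<\infty$, and note that $(ff')'\ge-f|f''|$. If $ff'>B$ at some point of $[1,\infty)$, then $(f^2)'$ stays above a positive constant from that point on, which is impossible for a density. Hence $(f^3)'\le3Bf$ on $[1,\infty)$, and $f^3\le f^3(1)+3B$ there. So $f$ is bounded, and likewise $g$. In particular, $x^{-1/2}p(x)$ is integrable.

Fix $x>0$. By (2) and Conditions 1 and 3, $K_x$ has mean $x$ for small $b$, and its variance $x^2\{M_b(x)-1\}$ tends to zero. Since $q$ is bounded and continuous, $\Delta_q(x)\to0$. As $\Delta_q\le\sup q$, dominated convergence gives (a).

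By Lemma 1, $b^{1/2}K_x(u)\le cx^{-1/2}$. Replacing $f(u)$ by $f(x)$ and using (a) therefore gives
$$
b^{1/2}\iint K_x^2(u)f(u)f(x)\,du\,dx=\int b^{1/2}A_b(x)f^2(x)\,dx+o(1).
$$
Here $b^{1/2}A_b(x)$ is at most $cx^{-1/2}$, and it tends to $Vx^{-1/2}$ by Condition 5. Dominated convergence gives (b). □

#### Appendix A.2.2. Proof of Lemma A2

The second bound in Lemma 1 applies to both terms of $s$. Splitting the integral at $|u-x|=1$, we obtain
$$
\rho\le cb^{1/4}\sup_x\int\frac{f(u)\,du}{b+|u-x|}\le cb^{1/4}\{1+\log(1+1/b)\}\to0.
$$
Since $f$ is bounded and $\int K_x=1$, the first bound gives
$$
E\,s^4(X_1,X_2)\le cb\int\sup_uK_x^3(u)\,dx\le cb\int\{b(x+b)\}^{-3/2}dx=O(1/b).
$$
Finally, by Lemma A1(b) and Assumption 4,
$$
E\,s^2(X_1,X_2)=2b^{1/2}EK_{X_1}^2(X_2)+2b^{1/2}E\{K_{X_1}(X_2)K_{X_2}(X_1)\}\to4V\tau_{ff}.\qquad\square
$$

#### Appendix A.2.3. Proof of Lemma A3

Fix $t\in\mathbb R$ and put $a_{ij}=tw_iw_jh_{ij}/n$, so that $|a_{ij}|\le D|h_{ij}|/n$ for a fixed constant $D$. Let $E_\varepsilon$ denote the average over the signs. Then
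$$
E_\varepsilon e^{\mathrm itQ}=E_\varepsilon\prod_{i<j}\left(\cos a_{ij}+\mathrm i\,\varepsilon_i\varepsilon_j\sin a_{ij}\right).
$$
Expand the product. Index each term by the graph $G$ on $\{1,\dots,n\}$ whose edges are the pairs at which the sine is chosen. The term averages to zero unless all degrees of $G$ are even. The empty graph contributes $\prod_{i<j}\cos a_{ij}$, and any other $G$ contributes at most $a_G:=\prod_{ij\in G}|a_{ij}|$ in absolute value.

**Step 1: the nonempty graphs are negligible.** A nonempty graph with even degrees contains a cycle, and deleting the cycle leaves all degrees even. Such a graph is therefore an edge-disjoint union of cycles. Fix one decomposition for each graph. Distinct graphs give distinct sets of cycles, so
$$
\Big|E_\varepsilon e^{\mathrm itQ}-\prod_{i<j}\cos a_{ij}\Big|\le\prod_C(1+a_C)-1\le e^W-1,\qquad W:=\sum_Ca_C,\tag{A2}
$$
where $C$ runs over all cycles of the complete graph.

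For $3\le k\le n$, the inequality $2|h_{12}h_{k1}|\le h_{12}^2+h_{k1}^2$ and symmetry give
$$
E|h_{12}h_{23}\cdots h_{k1}|\le E\left(h_{12}^2\,|h_{23}\cdots h_{k-1,k}|\right)\le r^{k-2}Eh_{12}^2.
$$
The last step integrates out $Z_k,Z_{k-1},\dots,Z_3$ in that order. There are at most $n^k$ cycles of length $k$, and hence
$$
EW\le Eh_{12}^2\sum_{k\ge3}D^kr^{k-2}\to0.
$$
Thus the right side of (A2) tends to zero in probability.

**Step 2: the product of cosines.** We have $|\cos a-e^{-a^2/2}|\le a^4$, and all factors lie in $[-1,1]$. With $T=\sum_{i<j}a_{ij}^2$, it follows that
$$
E\Big|\prod_{i<j}\cos a_{ij}-e^{-T/2}\Big|\le\sum_{i<j}Ea_{ij}^4\le cn^{-2}Eh_{12}^4\to0.
$$
The conditions on the weights give $ET=t^2\{1/2+O(1/n)\}Eh_{12}^2\to t^2v$. Two terms of $T$ are independent unless they share an index, and at most $n^3$ ordered pairs of terms do so. Hence $\operatorname{Var}(T)\le cn^{-1}Eh_{12}^4\to0$.

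The two steps show that $E_\varepsilon e^{\mathrm itQ}\to e^{-t^2v/2}$ in probability. By bounded convergence, $Ee^{\mathrm itQ}$ has the same limit, and Lévy's continuity theorem completes the proof. □

#### Appendix A.2.4. Proof of Theorem 1

*(i)* Put $Z_i=(X_i,Y_i)$ and
$$
h_{ij}=h(Z_i,Z_j)=s(X_i,X_j)+s(Y_i,Y_j)-s(X_i,Y_j)-s(Y_i,X_j),
$$
so that $nb^{1/4}I_n=n^{-1}\sum_{i<j}h_{ij}$. Exchanging $X_i$ and $Y_i$ reverses the sign of $h_{ij}$ for every $j\ne i$. Under $H_0$, it also preserves the law of the sample. Making the exchange whenever $\varepsilon_i=-1$ shows that $nb^{1/4}I_n$ has the same law as $n^{-1}\sum_{i<j}\varepsilon_i\varepsilon_jh_{ij}$.

By Lemma A2 and Assumption 3, $r\le4\rho\to0$ and $Eh_{12}^4=O(1/b)=o(n)$. Any two of the four $s$-terms in $h_{12}$ share at most one observation. Conditioning on that observation, if there is one, shows that their product has mean in $[0,\rho^2]$. Therefore
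$$
Eh_{12}^2=4E\,s^2(X_1,X_2)+O(\rho^2)\to16V\tau_{ff}.
$$
Lemma A3 now applies with $w_i=1$ and $v=8V\tau_{ff}$.

*(ii)* Let $q\in\{f,g\}$, and condition on $X_1=x$. By Lemma 1, $\hat q(x)$ is an average of $n$ terms lying in $[0,c/b]$. If $q=f$, replace the term $K_x(X_1)$ by $K_x(X')$ for a fresh draw $X'$ from $f$. This changes the average by at most $c/(nb)$.

The terms are now i.i.d. Their average has mean within $\Delta_q(x)$ of $q(x)$, and variance at most $n^{-1}\int K_x^2q\le c/(nb)$. By exchangeability of the $X_i$ and Lemma A1(a),
$$
E\Big|\hat\tau_{fq}-\frac1n\sum_iX_i^{-1/2}q(X_i)\Big|\le\int x^{-1/2}\Big\{\Delta_q(x)+\frac c{\sqrt{nb}}+\frac c{nb}\Big\}f(x)\,dx\to0.
$$
The law of large numbers gives $\hat\tau_{fq}\xrightarrow{p}\tau_{fq}$. Reversing the roles of the samples gives $\hat\tau_{gq}\xrightarrow{p}\tau_{gq}$. □

### Appendix A.3. Proof of Proposition 1

Let $J=b^{1/2}E\{K_{X_1}(X_2)K_{X_2}(X_1)\}$. The Cauchy–Schwarz inequality and Lemma A1(b) give $\limsup J\le V\tau_{ff}$.

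For the lower bound, let $x$ stay in a compact subset of $(0,\infty)$, let $u-x=O(\sqrt b)$, and put $k=\alpha/\gamma=x/(\gamma b)$. Stirling's formula gives $\theta=xk^{-1/\gamma}\{1+O(b)\}$. Hence $(u/\theta)^\gamma=k(1+\delta)$ with $\delta=\gamma(u-x)/x+O(b)$, and
$$
K_x(u)=\frac{\gamma k^ke^{-k}}{u\,\Gamma(k)}\,e^{k\{\log(1+\delta)-\delta\}}\sim\sqrt{\frac\gamma{2\pi xb}}\,\exp\Big\{-\frac{\gamma(u-x)^2}{2xb}\Big\}.
$$
For fixed $x>0$ and $z\in\mathbb R$, set $y=x+z\sqrt b$. The last display applies to both $K_x(y)$ and $K_y(x)$, so $bK_x(y)K_y(x)\to\gamma(2\pi x)^{-1}e^{-\gamma z^2/x}$. Changing variables from $y$ to $z$ and applying Fatou's lemma, we obtain
$$
\liminf J\ge\int f^2(x)\int_{-\infty}^\infty\frac\gamma{2\pi x}e^{-\gamma z^2/x}\,dz\,dx=\sqrt{\frac\gamma{4\pi}}\,\tau_{ff}=V\tau_{ff}.\qquad\square
$$

### Appendix A.4. Proof of Theorem 2

The proof that $\hat\tau_{pq}\xrightarrow{p}\tau_{pq}$ in Appendix A.2.4 requires of the sample sizes only that $n_1b,n_2b\to\infty$. This gives (ii).

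For (i), we pool and center the samples in the usual way (cf. [11]). We then insert signs by Lindeberg's replacement method (see Rotar' [18] for multilinear forms).

**Step 1: centering.** Let $N=n_1+n_2$, and let $Z_1,\dots,Z_N$ now denote the pooled sample, which is i.i.d. under $H_0$. Give the $X$-observations the weight $w_i=\sqrt{n_2/n_1}$ and the $Y$-observations the weight $w_i=-\sqrt{n_1/n_2}$. Then $\sum_iw_i=0$ and $\sum_iw_i^2=N$. Define
$$
m(x)=E\,s(x,X_1)-\tfrac12E\,s(X_1,X_2),\qquad h(x,y)=s(x,y)-m(x)-m(y).
$$
We have $Eh(x,Z_1)=0$ and $|m|\le\rho$. By Lemma A2, $h$ satisfies the hypotheses of Lemma A3 with $N$ in place of $n$ and $v=2V\tau_{ff}$. Since $\sum_iw_i=0$,
$$
n_1n_2b^{1/4}I_{n_1,n_2}=\sum_{i<j}w_iw_jh_{ij}-\sum_iw_i^2m(Z_i)+\sum_{i\le\min(n_1,n_2)}s(X_i,Y_i).
$$
Each of the last two sums has mean absolute value at most $N\rho$. Therefore
$$
n_1b^{1/4}I_{n_1,n_2}=\frac N{n_2}Q_0+o_p(1),\qquad Q_0:=\frac1N\sum_{i<j}w_iw_jh_{ij}.
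$$

**Step 2: inserting the signs.** Obtain $Q_k$ from $Q_0$ by replacing $w_i$ with $\varepsilon_iw_i$ for all $i\le k$. Let $L$ be the sum of the terms of $Q_{k-1}$ that involve $Z_k$, and let $R$ be the rest. Then $Q_{k-1}=R+L$ and $Q_k=R+\varepsilon_kL$. Integrating over $Z_k$ gives $E(e^{\mathrm itR}L)=0$, so
$$
\left|Ee^{\mathrm itQ_{k-1}}-Ee^{\mathrm itQ_k}\right|=\left|E\{e^{\mathrm itR}(\sin tL-tL)\}\right|\le|t|^3E|L|^3.
$$
Given $Z_k$ and the signs, the terms of $L$ are independent and centered. Hence $EL^2\le cN^{-1}Eh_{12}^2=O(1/N)$. In the expansion of $EL^4$, at most $3N^2$ terms have nonzero mean, so $EL^4\le cN^{-2}Eh_{12}^4=o(1/N)$. Thus $E|L|^3\le(EL^2\,EL^4)^{1/2}=o(1/N)$, uniformly in $k$.

Summing over $k$ gives $Ee^{\mathrm itQ_0}-Ee^{\mathrm itQ_N}\to0$. By Lemma A3, $Q_N$, and hence $Q_0$, is asymptotically normal with mean zero and variance $2V\tau_{ff}$. Since $N/n_2\to1+\lambda$, (i) follows. □
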